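\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,indentfirst}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dif}{\mathop{}\!\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{An Elementary Proof of Weighted Least-Squares Stability\\ for Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Turnage, Lowery, Jakeman, Morrow, Narayan, and Shankar that order $N\log N$ optimally drawn samples stabilize weighted least squares in any $N$-dimensional space of operators. Existing proofs with the sharp constant depend on Lieb's concavity theorem or the Golden--Thompson inequality. We give a proof of about one page that needs neither and quotes no concentration inequality beyond Markov's. Its only noncommutative step is the observation that $u(t)=\tr e^{C+tX}$ satisfies $u''\le u'$ when $0\preceq X\preceq I$. The constant printed in the original theorem is too small, as we show by an example. Our proof yields the smallest constant for which the theorem is true. We also recover the sample complexity for block-separable spaces and the expected error bounds, with a slightly smaller noise term.
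\end{abstract}

\section{Introduction}

Weighted least squares recovers an unknown map from random evaluations, and it is reliable when the empirical Gram matrix is close to the identity. Cohen, Davenport, and Leviatan \cite{CDL} bounded the number of samples this takes in terms of the Christoffel function. Cohen and Migliorati \cite{CM} showed that a suitable sampling measure reduces it to order $N\log N$ in dimension $N$; see \cite{KU} for a survey. Turnage et al.\ \cite{TLJMNS} carried the theory over to operators between Hilbert spaces. Their main theorem, \cite[Theorem 3.1]{TLJMNS}, is a concentration estimate for the Gram matrix, from which their other probabilistic results follow.

The difficulty in that theorem lies in the matrix Chernoff inequality, which its proof quotes from Tropp \cite{T12}. Tropp derives the inequality from Lieb's concavity theorem \cite{Lieb}. For identically distributed samples, the simplest proof we know of is the earlier one of Ahlswede and Winter \cite{AW}, which uses the Golden--Thompson inequality instead. Methods that avoid both results are available \cite{MJCFT,T16}, but the bounds stated there do not give the Chernoff constants.

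This paper contributes the following.
\begin{itemize}
\item We prove the stability theorem, including both Chernoff tails, from the spectral theorem, one-variable calculus, and Markov's inequality. The Golden--Thompson inequality is replaced by a two-line comparison of two derivatives.
\item We show that \cite[Theorem 3.1]{TLJMNS} is false with its printed constant, and that the constant we obtain is optimal for every tolerance $\delta$. The hypotheses and the conclusion are otherwise unchanged.
\item We deduce the optimal-sampling, block-separable, and expected-error results of \cite{TLJMNS}. The lower spectral bound and the error bound for the truncated estimator keep the printed constant.
\end{itemize}

What is new here is a proof, not a tail bound. The induction over samples is that of \cite{AW}, the second-derivative estimate is classical \cite{DLS,Nes}, and the correct constant appears for scalar functions in the revised version of \cite{CDL}. Our observation is that, for summands between $0$ and $I$, the classical estimate closes into a differential inequality whose solution is exactly the bound the induction needs.

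Section \ref{sec:problem} fixes the setting. Section \ref{sec:theory} states the results and compares the argument with earlier ones. Appendices \ref{pf:prelim}--\ref{pf:main} contain the whole proof of the stability theorem, and Appendices \ref{pf:sharp} and \ref{pf:acc} treat sharpness and accuracy.

\section{The Operator Learning Problem}\label{sec:problem}

Fix real separable Hilbert spaces $\mathcal X,\mathcal Y$ and a probability measure $\rho$ on $\mathcal X$.\footnote{For complex scalars, read ``Hermitian'' for ``symmetric'' and $|X_{jk}|^2$ for $X_{jk}^2$.} The Bochner space $L^2_\rho=L^2_\rho(\mathcal X;\mathcal Y)$ of square-integrable, possibly nonlinear operators has inner product
\[
\ip{A,A'}_\rho\coloneqq\int_{\mathcal X}\ip{A(f),A'(f)}_{\mathcal Y}\dif\rho(f)
\]
and norm $\norm{\cdot}_\rho$. A target $K\in L^2_\rho$ is observed through the values $K(f^i)+\eta(f^i)$, $1\le i\le M$, where $\eta\in L^2_\rho$ is a fixed perturbation.

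Approximants are taken from a subspace $V\subset L^2_\rho$ with orthonormal basis $\Phi_1,\dots,\Phi_N$. We write $\Pi_V$ for the orthogonal projection onto $V$ and $\epsilon_V(K)\coloneqq\norm{K-\Pi_VK}_\rho$ for the best approximation error.

\section{Discrete Least-Squares Theory}\label{sec:theory}

\subsection{Problem Formulation}

As in \cite{TLJMNS}, the inputs and the weight satisfy
\begin{equation}\label{eq:sampling}
f^i\overset{\mathrm{iid}}{\sim}\mu,\qquad \rho\ll\mu,\qquad w=\frac{\dif\rho}{\dif\mu}>0 .
\end{equation}
In particular, $\rho$ and $\mu$ have the same null sets. The discrete semi-inner product and the Gram matrix are
\[
\ip{A,A'}_M\coloneqq\frac1M\sum_{i=1}^M w(f^i)\ip{A(f^i),A'(f^i)}_{\mathcal Y},
\qquad G_{jk}\coloneqq\ip{\Phi_k,\Phi_j}_M .
\]
The estimator $\tilde K$ minimizes $\norm{K+\eta-A}_M$ over $A\in V$. If there are several minimizers, we take the one of least norm. Sample sizes are measured against
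\[
\kappa\coloneqq\esssup_{f}\; w(f)\sum_{n=1}^N\norm{\Phi_n(f)}_{\mathcal Y}^2 ,
\]
which is denoted $\kappa_w^\infty$ in \cite{TLJMNS}. We assume it is finite, since otherwise the results are vacuous.

Define $B_f:\R^N\to\mathcal Y$ by $B_fa\coloneqq\sqrt{w(f)}\sum_n a_n\Phi_n(f)$. Then
\begin{equation}\label{eq:facts}
G=\frac1M\sum_{i=1}^M B_{f^i}^*B_{f^i},\qquad
\E_{f\sim\mu}\,B_f^*B_f=I,\qquad
\norm{B_f}^2\le\kappa\quad(\mu\text{-a.e.}).
\end{equation}
The first relation restates the definition of $G$, the second is orthonormality together with $w\dif\mu=\dif\rho$, and the third is the Cauchy--Schwarz inequality. The stability proof uses nothing else about the operators.

\subsection{Stability}

Stability depends on how much one sample can change the trace exponential of a matrix. The next lemma, proved in Appendix \ref{pf:lemma}, bounds this change by an expression that is \emph{linear} in the new summand, so that its expectation can be read off. Here $\preceq$ is the semidefinite order.

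\begin{lem}[Growth of the Trace Exponential]\label{lem:growth}
Let $C$ and $X$ be symmetric $N\times N$ matrices with $0\preceq X\preceq I$. For every $t\in\R$,
\begin{equation}\label{eq:growth}
\tr e^{C+tX}\le \tr e^{C}+(e^t-1)\tr(Xe^{C}).
\end{equation}
\end{lem}

The two sides have the same value and slope at $t=0$. The right side solves $u''=u'$, and the proof consists of checking that the left side satisfies $u''\le u'$.

For $\delta\in(0,1)$, put
\[
h(x)\coloneqq(1+x)\log(1+x)-x,\qquad
c_\delta^+\coloneqq\frac1{h(\delta)},\qquad c_\delta^-\coloneqq\frac1{h(-\delta)} .
\]
We have $c_\delta^-<c_\delta^+$, because $h(-\delta)-h(\delta)$ vanishes at $0$ and has derivative $-\log(1-\delta^2)>0$. For example, $c_{1/2}^-\approx6.52$ and $c_{1/2}^+\approx9.24$.

\begin{thm}[Sample Complexity for Stability, cf.\ {\cite[Theorem 3.1]{TLJMNS}}]\label{thm:main}
Assume \eqref{eq:sampling}, and let $\delta,\epsilon\in(0,1)$. For every $M\ge1$,
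\begin{equation}\label{eq:tails}
\Pr\{\lambda_{\min}(G)\le1-\delta\}\le Ne^{-M/(c_\delta^-\kappa)},\qquad
\Pr\{\lambda_{\max}(G)\ge1+\delta\}\le Ne^{-M/(c_\delta^+\kappa)} .
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
M\ge c_\delta^+\,\kappa\log\Big(\frac{2N}{\epsilon}\Big)
\quad\Longrightarrow\quad
\Pr\{\norm{G-I}_2\le\delta\}\ge1-\epsilon .
\end{equation}
\end{thm}

The proof is in Appendix \ref{pf:main}. On the event in \eqref{eq:main}, the condition number of $G$ is at most $(1+\delta)/(1-\delta)$, and $(1-\delta)\norm{A}_\rho^2\le\norm{A}_M^2\le(1+\delta)\norm{A}_\rho^2$ for all $A\in V$.

The $N\log N$ rate comes from the optimal sampling measure of \cite{CM,TLJMNS}:
\begin{equation}\label{eq:optimal}
\dif\mu=k\dif\rho,\qquad w=\frac1k,\qquad k(f)\coloneqq\frac1N\sum_{n=1}^N\norm{\Phi_n(f)}_{\mathcal Y}^2 .
\end{equation}

\begin{cor}[Optimal Sampling, cf.\ {\cite[Corollary 3.1 and Theorem 3.3]{TLJMNS}}]\label{cor:optimal}
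Let $\delta,\epsilon\in(0,1)$. Under \eqref{eq:optimal}, we have $\Pr\{\norm{G-I}_2\le\delta\}\ge1-\epsilon$ whenever $M\ge c_\delta^+N\log(2N/\epsilon)$. If $V=\mathcal Y_h\otimes P$ for finite-dimensional subspaces $\mathcal Y_h\subset\mathcal Y$ and $P\subset L^2_\rho(\mathcal X;\R)$, then $N$ may be replaced in this condition by $N_{\mathrm{eff}}\coloneqq\dim P$.
\end{cor}

\begin{proof}
Since $\int k\dif\rho=1$, the measure $\mu$ is a probability measure, and \eqref{eq:facts} holds with $\kappa=N$. This remains so if $k$ vanishes on a set of positive $\rho$-measure, because every $\Phi_n$ vanishes there too. Theorem \ref{thm:main}, whose proof uses only \eqref{eq:facts}, gives the first claim.

Neither $k$ nor the spectrum of $G$ depends on the choice of orthonormal basis. For the second claim, choose the products $\varphi_j(\cdot)\psi_l$ of orthonormal bases of $P$ and $\mathcal Y_h$. Then $k=N_{\mathrm{eff}}^{-1}\sum_j\varphi_j^2$ is the optimal density for $P$, and $G$ is a direct sum of identical copies of the Gram matrix of $P$. Apply the first claim to $P$.
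\end{proof}

In \cite{TLJMNS}, the implication \eqref{eq:main} is printed with $c_\delta^-$ in place of $c_\delta^+$. The proof there reaches the same two tails \eqref{eq:tails}, but then compares them in the wrong direction. No other argument can recover the printed value.

\begin{thm}[Optimality of the Constant]\label{thm:sharp}
Fix $\delta\in(0,1)$ and $0<c<c_\delta^+$. There exist $\rho$, $V$, $M$, and $\epsilon\in(0,1)$ such that $M\ge cN\log(2N/\epsilon)$ and yet, under \eqref{eq:optimal},
\[
\Pr\{\norm{G-I}_2>\delta\}>\epsilon .
\]
\end{thm}

Appendix \ref{pf:sharp} gives the proof, together with a three-point counterexample to the printed statement.

\subsection{Accuracy}

Bounds in expectation require a safeguard for the samples on which stability fails. Following \cite{CDL,CM,TLJMNS}, we consider two. The \emph{truncated} estimator is $\tilde K^T\coloneqq T_\tau\circ\tilde K$, where $T_\tau$ is the nearest-point projection onto the closed ball of radius $\tau$ about the origin of $\mathcal Y$. The \emph{conditioned} estimator $\tilde K^C$ equals $\tilde K$ if $\norm{G-I}_2\le\delta$, and equals $0$ otherwise.

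\begin{thm}[Error in Expectation, cf.\ {\cite[Theorem 3.4]{TLJMNS}}]\label{thm:acc}
Assume \eqref{eq:sampling}, let $\delta,\epsilon\in(0,1)$, and set
\[
\gamma\coloneqq\frac\kappa M,\qquad
\mathcal E\coloneqq\epsilon_V(K)^2+\frac{\norm{\eta}_\rho^2+\gamma\big(\epsilon_V(K)+\norm{\eta}_\rho\big)^2}{(1-\delta)^2}.
\]
\begin{enumerate}
\item If $M\ge c_\delta^-\kappa\log(2N/\epsilon)$ and $\norm{K(f)}_{\mathcal Y}\le\tau$ for $\rho$-a.e.\ $f$, then
$\E\norm{K-\tilde K^T}_\rho^2\le\mathcal E+4\tau^2\epsilon$.
\item If $M\ge c_\delta^+\kappa\log(2N/\epsilon)$, then
$\E\norm{K-\tilde K^C}_\rho^2\le\mathcal E+\epsilon\norm{K}_\rho^2$.
The constant $c_\delta^-$ suffices here if the test defining $\tilde K^C$ is relaxed to $\lambda_{\min}(G)\ge1-\delta$.
\end{enumerate}
\end{thm}

\begin{rem}
In both parts $\gamma\le(c_\delta^-\log(2N/\epsilon))^{-1}$, which is the quantity $\gamma(N)$ of \cite{TLJMNS}, and
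\[
\mathcal E\le\Big(1+\frac{2\gamma}{(1-\delta)^2}\Big)\epsilon_V(K)^2+\frac{2\gamma+1}{(1-\delta)^2}\norm{\eta}_\rho^2 .
\]
This gives the error bounds stated there, with $2\gamma+2$ improved to $2\gamma+1$. For the two-sided test, $c_\delta^+$ is again necessary: when $0\ne K\in V$ and $\eta=0$, the bound in part 2 says precisely that $\Pr\{\norm{G-I}_2>\delta\}\le\epsilon$.
\end{rem}

Theorem \ref{thm:acc} is proved in Appendix \ref{pf:acc}.

\subsection{Relationship to Earlier Proofs}

The closest earlier argument is that of Ahlswede and Winter \cite{AW}; see \cite[Section 3]{LV} for a recent use. It reaches \eqref{eq:growth} in two steps,
\[
\tr e^{C+tX}\le\tr(e^Ce^{tX})\le\tr\big(e^C(I+(e^t-1)X)\big).
\]
The first is the Golden--Thompson inequality, and the second bounds the exponential by its chord. The elementary proof of Golden--Thompson establishes a trace inequality for products of $2^k$ matrices by repeated use of Cauchy--Schwarz, iterates it to separate the two factors, and then passes to the limit with the Lie--Trotter formula \cite{FT,Oli}. The proof by pinching needs tensor powers and the operator monotonicity of the logarithm \cite{SBT}. All of this effort goes into the middle term, which the chord bound then discards. We never form that term. Both steps are replaced by the computation \eqref{eq:key}, which takes place in the eigenbasis of a single matrix.

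For $u(t)=\tr e^{C+tX}$, the first half of that computation is the estimate $u''\le\tr(X^2e^{C+tX})$. This is the familiar upper bound on the Duhamel two-point function \cite{DLS}, and it underlies Nesterov's smoothing of the largest eigenvalue \cite{Nes}. It is also the infinitesimal form of the mean value trace inequality of Mackey et al.\ \cite[Lemma 3.4]{MJCFT}, who combine it with exchangeable pairs to obtain Hoeffding and Bernstein bounds. Bounding one derivative by the previous one and integrating is a device from self-concordant analysis \cite{Bach}. Derivatives of the trace exponential also enter Tropp's Gaussian comparison theorems \cite{T25,T26}, a line of work that draws on Stahl's theorem, a much deeper tool. We have not found the present derivation of the Chernoff tails in the literature.

\section{Conclusion}

The $N\log N$ sample complexity of weighted least-squares operator learning follows, with its optimal constant, from the inequality $u''\le u'$ and Markov's inequality. The argument uses the fact that each summand of the Gram matrix has mean proportional to the identity. We therefore make no claim to reprove the general inequality of \cite{T12}, which allows summands with unrelated means. That generality is not needed for any result of \cite{TLJMNS}.

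\appendix
\section{Appendices}

\subsection{Technical Results}

\subsubsection{Preliminaries}\label{pf:prelim}

We recall how to differentiate a matrix exponential. For square matrices $H$ and $H'$, the function $s\mapsto e^{sH'}e^{(1-s)H}$ has derivative $e^{sH'}(H'-H)e^{(1-s)H}$, and the integral of this derivative over $[0,1]$ is $e^{H'}-e^H$. Take $H'=H+rX$, divide by $r$, and let $r\to0$. This gives Duhamel's formula
\begin{equation}\label{eq:duhamel}
\frac{\dif}{\dif r}\Big|_{r=0}e^{H+rX}=\int_0^1e^{sH}Xe^{(1-s)H}\dif s .
\end{equation}

\subsubsection{Proof of Lemma \ref{lem:growth}}\label{pf:lemma}

\begin{proof}
Let $H=C+tX$ and $u(t)=\tr e^H$. By \eqref{eq:duhamel} and cyclicity of the trace,
\[
u'(t)=\tr(Xe^H),\qquad u''(t)=\int_0^1\tr\big(Xe^{sH}Xe^{(1-s)H}\big)\dif s .
\]
Fix $t$, and write $X=(X_{jk})$ in an orthonormal basis in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Convexity of the scalar exponential, symmetry of $X$, and the relation $X^2\preceq X$ give, in that order,
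\begin{equation}\label{eq:key}
\begin{aligned}
u''(t)&=\sum_{j,k}X_{jk}^2\int_0^1e^{s\lambda_k+(1-s)\lambda_j}\dif s
\;\le\;\sum_{j,k}X_{jk}^2\,\frac{e^{\lambda_j}+e^{\lambda_k}}2\\
&=\sum_j(X^2)_{jj}\,e^{\lambda_j}
\;\le\;\sum_jX_{jj}\,e^{\lambda_j}\;=\;u'(t).
\end{aligned}
\end{equation}
Thus $e^{-t}u'(t)$ is nonincreasing, so $u'(t)-e^tu'(0)$ is nonnegative for $t\le0$ and nonpositive for $t\ge0$. Its antiderivative $u(t)-e^tu'(0)$ is therefore largest at $t=0$. That is, $u(t)\le u(0)+(e^t-1)u'(0)$, which is \eqref{eq:growth}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
Put $X_i=\kappa^{-1}B_{f^i}^*B_{f^i}$, $S_m=X_1+\dots+X_m$, and $\nu=M/\kappa$. The $X_i$ are independent, and \eqref{eq:facts} reads
\[
S_M=\nu G,\qquad \E X_i=\kappa^{-1}I,\qquad 0\preceq X_i\preceq I\quad\text{a.s.}
\]
For $t\in\R$, apply Lemma \ref{lem:growth} with $C=tS_{m-1}$ and $X=X_m$. Since $X_m$ is independent of $S_{m-1}$,
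\[
\E\tr e^{tS_m}\le\Big(1+\frac{e^t-1}{\kappa}\Big)\E\tr e^{tS_{m-1}}
\le e^{(e^t-1)/\kappa}\,\E\tr e^{tS_{m-1}} .
\]
Starting from $\tr e^{tS_0}=\tr I=N$, we obtain $\E\tr e^{t\nu G}\le Ne^{\nu(e^t-1)}$.

Now let $x=\pm\delta$ and $t=\log(1+x)$, so that $t$ has the sign of $x$. On the corresponding event in \eqref{eq:tails}, some eigenvalue $\lambda$ of $G$ satisfies $t\lambda\ge t(1+x)$, and hence $\tr e^{t\nu G}\ge e^{t\nu(1+x)}$. By Markov's inequality, this has probability at most
\[
Ne^{\nu x-\nu(1+x)\log(1+x)}=Ne^{-\nu h(x)} .
\]
This proves \eqref{eq:tails}. Since $c_\delta^-<c_\delta^+$, the sample size in \eqref{eq:main} makes each of the two probabilities at most $\epsilon/2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

\begin{proof}
We use the standard example of piecewise constants (cf.\ \cite[Section 3]{CDL}) and the usual entropy lower bound for a binomial probability. Let $\rho$ be uniform on $N\ge3$ distinct points $x_1,\dots,x_N$, and let $\Phi_n=\sqrt N\,\mathbf 1_{\{x_n\}}\psi$ for a unit vector $\psi\in\mathcal Y$. Then \eqref{eq:optimal} gives $\mu=\rho$ and $w=1$. Moreover $G_{11}=NQ/M$, where $Q\sim\mathrm{Bin}(M,p)$ counts the samples equal to $x_1$ and $p=1/N$.

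Take a rational $a\in(\delta,1]$, put $q=(1+a)/N$, and restrict to those $M$ for which $qM$ is an integer. If $Q=qM$, then $\norm{G-I}_2\ge a>\delta$. The value $qM$ is a mode of $\mathrm{Bin}(M,q)$, so it has probability at least $1/(M+1)$ under that law. Changing the parameter from $q$ to $p$ multiplies this probability by $e^{-MD}$, where $D=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. Hence
\begin{equation}\label{eq:lower}
\Pr\{\norm{G-I}_2>\delta\}\ge\frac{e^{-MD}}{M+1}.
\end{equation}
As $N\to\infty$,
\[
ND=(1+a)\log(1+a)+(N-1-a)\log\Big(1-\frac a{N-1}\Big)\longrightarrow h(a).
\]
Because $h(\delta)<1/c$, we may fix $a$ near $\delta$ and then $N$ large so that $D<1/(cN)$. Set $\epsilon=2Ne^{-M/(cN)}$, which means $M=cN\log(2N/\epsilon)$. For large $M$, we have $\epsilon<1$ and the right side of \eqref{eq:lower} exceeds $\epsilon$.
\end{proof}

For an explicit counterexample to the printed statement, take $N=3$, $a=1$, $M=300$, $\delta=0.95$, and $\epsilon=10^{-33}$. Then $c_\delta^-N\log(2N/\epsilon)<1.25\cdot3\cdot78<M$. However, $D=\frac13\log2$, so \eqref{eq:lower} puts the failure probability at no less than $2^{-100}/301>2\epsilon$.

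\subsubsection{Proof of Theorem \ref{thm:acc}}\label{pf:acc}

\begin{proof}
We apply the variance argument of \cite{CDL} once, to the residual and the noise together. Let $R=K-\Pi_VK+\eta$ and $d=(\ip{R,\Phi_n}_M)_{n\le N}$. The vector $d$ is the average of $M$ independent copies of $Z=\sqrt{w(f)}\,B_f^*R(f)$, where $f\sim\mu$. Since $K-\Pi_VK\perp V$, we have $\E Z=(\ip{\eta,\Phi_n}_\rho)_{n\le N}$, and so $\norm{\E Z}_2\le\norm{\eta}_\rho$. By \eqref{eq:facts}, $\E\norm{Z}_2^2\le\kappa\norm{R}_\rho^2$. Therefore
\[
\E\norm{d}_2^2\le\norm{\E Z}_2^2+\frac1M\E\norm{Z}_2^2
\le\norm{\eta}_\rho^2+\gamma\big(\epsilon_V(K)+\norm{\eta}_\rho\big)^2 .
\]

Let $\Omega_+=\{\lambda_{\min}(G)\ge1-\delta\}$. Since $K+\eta=\Pi_VK+R$, the normal equations show that on $\Omega_+$ the coefficient vector of $\tilde K-\Pi_VK$ is $G^{-1}d$. By Pythagoras,
\begin{equation}\label{eq:good}
\E\big[\mathbf 1_{\Omega_+}\norm{K-\tilde K}_\rho^2\big]
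\le\epsilon_V(K)^2+\frac{\E\norm{d}_2^2}{(1-\delta)^2}\le\mathcal E .
\end{equation}

For part 1, the map $T_\tau$ is $1$-Lipschitz and fixes $K(f)$ almost everywhere, so $\norm{K-\tilde K^T}_\rho\le\min\{\norm{K-\tilde K}_\rho,\,2\tau\}$. Use the first bound on $\Omega_+$ and the second on its complement, which has probability at most $\epsilon$ by the lower tail in \eqref{eq:tails}.

For part 2, either test can succeed only on $\Omega_+$, so the samples that pass contribute at most $\mathcal E$ by \eqref{eq:good}. The test fails with probability at most $\epsilon$, by \eqref{eq:main} for the two-sided test and by \eqref{eq:tails} for the one-sided test. In that case the squared error is $\norm{K}_\rho^2$.
\end{proof}

\end{document}
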